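# Controlling for Affiliated Covariates Lowers the Rank-Rank Slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of mobility compare rank-rank slopes with and without covariates to learn how much persistence arises within groups. Conditional ranks obey no law of total covariance, so the within-group slope can exceed the overall slope. We prove that this cannot happen when the variables are affiliated (MTP$_2$): every added covariate weakly lowers the average conditional Spearman correlation. The result follows from a new correlation inequality,
$$(1-\rho_{Y,W})^{1/3}\le \mathrm E\big[(1-\rho_{Y,W\mid X})^{1/3}\big],$$
which needs no regularity conditions and has a sharp exponent. Kendall's tau satisfies the same inequality with exponent $1/2$. We also bound the fall in the slope by the between-group covariance of ranks, and prove a converse showing that affiliation is essentially necessary. These results sign and bound the omitted variable bias of conditional rank-rank regression. They also give shrinking finite-sample confidence intervals without any model or smoothness condition for the effect of the covariates.

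## 1. Introduction

The slope $\rho$ of the rank-rank regression (RRR) of a child's income $Y$ on the father's income $W$ is a standard measure of intergenerational persistence (Chetty et al., 2014). It equals the Spearman correlation of $Y$ and $W$. To account for covariates $X$, Chernozhukov, Fernández-Val, Meier, van Vuuren and Vella (2024), henceforth CFMVV, proposed the conditional rank-rank regression (CRRR), which ranks each income among families with the same $X$. Its slope is the average conditional Spearman correlation, $\rho_C=\mathrm E[\rho_{Y,W\mid X}]$. In their Swiss data the father-son slope is $0.202$ without covariates, $0.161$ with a short list of covariates and $0.126$ with the full list. They report within-group persistence as 62% of overall persistence.

One would like to read this figure as a share, to attribute $\rho-\rho_C$ to differences between groups, and to conclude that further controls would lower the slope again. The usual argument for such statements is the law of total covariance. It does not apply here, because conditioning changes the variables being correlated: each income is ranked anew within each group. Indeed, CFMVV give an example with $\rho=0.32$ and $\rho_C=0.58$.

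We show that all three statements are correct under affiliation, the notion of positive dependence of Milgrom and Weber (1982). If $(Y,W,X_1,\dots,X_d)$ is affiliated, then
$$\rho\ \ge\ \mathrm E[\rho_{Y,W\mid X_1}]\ \ge\ \mathrm E[\rho_{Y,W\mid X_1,X_2}]\ \ge\ \cdots\ \ge\ \rho_C\ \ge\ 0. \tag{1.1}$$
The variables may be continuous, discrete or singular, and the conditional copula may vary with the covariates. We derive (1.1) from the cube-root inequality in the abstract. The property is special. We give affiliated examples where it fails for RRR with fixed effects, for entries of the transition matrix and for the Pearson correlation.

Three further results build on (1.1). First, for a scalar covariate, $\rho-\rho_C$ is at most four times the slope that would remain if children were reassigned to fathers at random within groups. Second, for smooth nondegenerate laws with a scalar covariate, $0\le\rho_C\le\rho$ holds in every rectangular subpopulation if and only if the law is affiliated, up to the sign of $X$. Third, affiliation alone permits shrinking confidence intervals for $\rho_C$ that are valid at every sample size. With continuous covariates and no restrictions this is impossible (Shah and Peters, 2020).

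The difficulty in proving (1.1) is already present when $X$ is binary. The Spearman correlation is a cubic polynomial in the joint law, and we need it to be concave on the segment joining the laws of the two groups. Its second derivative is an indefinite quadratic form, which we must sign on monotone functions. We do so by restricting the form to all rectangles and proving a minimum principle. If the sign were wrong somewhere, moving one edge of the worst rectangle would produce a worse one.

For Gaussian vectors, affiliation means that the precision matrix is an M-matrix (Karlin and Rinott, 1983), and the decrease of partial correlations is a known consequence of the Schur complement formula. For general affiliated laws, Fallat et al. (2017) proved that conditional independence survives an enlargement of the conditioning set. This is the case of (1.1) where the larger coefficient is zero. We know of no earlier general comparison of nonzero coefficients. Hertz (2008) decomposed linear persistence measures by group. Tu, Li and Shepherd (2024) showed that the total Spearman correlation is approximately a weighted sum of between- and within-cluster correlations. Justus and Vieira (2026) bounded $\rho_C$ in terms of the conditional copulas, and observed its attenuation under positive confounding in simulations.

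Estimation of $\rho_C$ is studied by Liu et al. (2018), CFMVV, Wang, Feng and Wang (2026), and Escanciano and Gazzei (2026), all of whom estimate the conditional distributions. Hore et al. (2025) used stochastic monotonicity to obtain finite-sample tests of conditional independence. Our intervals use a stronger shape restriction and bound the size of the conditional dependence from both sides.

**Outline.** Section 2 gives the examples. Section 3 states the main results. Section 4 applies them to omitted covariates and to inference, and Section 5 concludes. The proofs are in the Appendix.

## 2. CRRR vs Other Adjustments: Three Examples

Write $\tilde U,\tilde V$ for the marginal ranks of $Y,W$, and $U,V$ for their ranks conditional on $X$. Each law below is affiliated in the sense of Section 3.1.

**A poverty trap.** Let $W$ be uniform on $(0,1)$, and let $X=\lceil KW\rceil$ index $K$ neighborhoods sorted by father's income. Put $\eta=1/(2K)$. Given $W$, let $Y$ be uniform on $(0,\eta)$ if $W<\eta$ and uniform on $(\eta,1)$ otherwise. Then $\rho=3\eta(1-\eta)$. The Spearman correlation is $3/4$ in the first neighborhood and zero in the others, so $\rho_C=3/(4K)$. The RRR with neighborhood fixed effects (RRRX) has slope
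$$\frac{\mathrm E[\operatorname{Cov}(\tilde U,\tilde V\mid X)]}{\mathrm E[\operatorname{Var}(\tilde V\mid X)]}=\frac{1/(16K^2)}{1/(12K^2)}=\frac34 .$$
Fixed effects can therefore multiply the slope by an arbitrarily large factor.

*Table 1. Slopes in the poverty trap*

| $K$ | RRR | RRRX | CRRR |
|---|---|---|---|
| 2 | 0.563 | 0.750 | 0.375 |
| 10 | 0.143 | 0.750 | 0.075 |
| 50 | 0.030 | 0.750 | 0.015 |

**Two classes.** With probability $\pi$, let $X=0$ and let $Y,W$ be independent and uniform on $(0,\pi)$. Otherwise let $X=1$ and let $Y=W$ be uniform on $(\pi,1)$. Then $\rho=1-\pi^3$ and $\rho_C=1-\pi$. For $\pi=1/2$, however,
$$\mathrm P(\tilde U\le .1,\ \tilde V\le .1)=0.02<0.055=\mathrm P(U\le .1,\ V\le .1).$$
Conditioning raises persistence in the bottom decile. Thus (1.1) cannot be proved by comparing the two copulas pointwise.

**A bonus.** Let $W$ be continuous and symmetric with finite variance, $X=1(W>0)$ and $Y=W+cX$ with $c>0$. The Pearson correlation is one in each group. As $c\to\infty$, the overall Pearson correlation tends to $\mathrm E|W|/(\mathrm EW^2)^{1/2}$, which can be arbitrarily small.

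## 3. Within-Group and Overall Persistence

### 3.1. Setting

For a pair $(Y,W)$ with independent copies $(Y',W')$ and $(Y'',W'')$, let
$$\rho_{Y,W}=3\,\mathrm E[\operatorname{sgn}(Y-Y')\operatorname{sgn}(W-W'')],\qquad \tau_{Y,W}=\mathrm E[\operatorname{sgn}(Y-Y')\operatorname{sgn}(W-W')].$$
These are the Spearman and Kendall coefficients, with any ties broken independently at random. When there are ties, ranks are mid-ranks, so that $\rho_{Y,W}=12\operatorname{Cov}(\tilde U,\tilde V)$ in all cases. We write $\rho_{Y,W\mid X}$ and $\tau_{Y,W\mid X}$ for the coefficients of the conditional law, and $\bar\rho_{Y,W\mid X}=\mathrm E[\rho_{Y,W\mid X}]$. Thus $\rho=\rho_{Y,W}$ and $\rho_C=\bar\rho_{Y,W\mid X}$.

A nonnegative function is MTP$_2$ (TP$_2$ for two arguments) if
$$f(z\vee z')f(z\wedge z')\ge f(z)f(z')\quad\text{for all }z,z',$$
with maxima and minima taken by coordinates. A *discretization* of a random vector groups each coordinate into finitely many intervals. The vector is *affiliated* if every discretization has an MTP$_2$ probability mass function.

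Products and marginals of MTP$_2$ functions are MTP$_2$ (Karlin and Rinott, 1980). It follows that a vector with an MTP$_2$ density with respect to a product measure is affiliated. It also follows that affiliation survives dropping coordinates and conditioning on a box, that is, a product of intervals.

We allow baseline controls $S$, which may be empty, and add covariates $X=(X_1,\dots,X_d)$.

**Assumption 3.1 (Affiliation).** The conditional law of $(Y,W,X)$ given $S$ is affiliated almost surely.

**Comment 3.1 (Scope).** The assumption holds if $(Y,W,X,S)$ is affiliated, by Lemma A.1. But it does not restrict how the law varies with $S$, so unordered controls such as region and cohort can be placed there. Any $X_j$ may be replaced by $-X_j$. Examples include Gaussian copulas with nonnegative partial correlations, and one-factor models with positive loadings and independent log-concave errors. The example of CFMVV with $\rho_C>\rho$ violates the assumption, because there the odds of $X$ rise with one outcome and fall with the other.

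### 3.2. The Main Inequality

**Theorem 3.1 (Covariates Lower the Slope).** *Under Assumption 3.1, almost surely,*
$$(1-\rho_{Y,W\mid S})^{1/3}\le \mathrm E\big[(1-\rho_{Y,W\mid S,X})^{1/3}\,\big|\,S\big], \tag{3.1}$$
$$(1-\tau_{Y,W\mid S})^{1/2}\le \mathrm E\big[(1-\tau_{Y,W\mid S,X})^{1/2}\,\big|\,S\big]. \tag{3.2}$$
*In particular,*
$$0\le\bar\rho_{Y,W\mid S,X}\le\bar\rho_{Y,W\mid S}. \tag{3.3}$$

**Comment 3.2 (Sharpness).** In the two-class example, $1-\rho=\pi^3$, $1-\tau_{Y,W}=\pi^2$, and both right-hand sides equal $\pi$. So (3.1) and (3.2) hold with equality, and both fail for any smaller exponent.

**Comment 3.3 (Decomposition).** For affiliated $(Y,W,X)$, taking $S=(X_1,\dots,X_{j-1})$ gives (1.1). Hence $\rho$ is the sum of $\rho_C$ and $d$ nonnegative contributions, in whatever order the covariates enter. The Swiss estimates quoted above have this pattern, as do those for daughters ($0.088$, $0.061$, $0.046$). We have not tested affiliation in those data.

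### 3.3. The Between-Group Term

Let $U_S,V_S$ be the ranks of $Y,W$ conditional on $S$, and define
$$\rho_B=12\operatorname{Cov}\big(\mathrm E[U_S\mid S,X],\ \mathrm E[V_S\mid S,X]\big).$$
This is the value that $\bar\rho_{Y,W\mid S}$ would take if children were matched to fathers at random within the groups defined by $(S,X)$.

**Theorem 3.2 (Size of the Fall).** *Under Assumption 3.1:*

*(1) If $X$ is scalar, then*
$$\bar\rho_{Y,W\mid S}-\bar\rho_{Y,W\mid S,X}\le 4\rho_B\le4\min\{\bar\rho_{Y,X\mid S},\ \bar\rho_{W,X\mid S}\}.$$

*(2) For any $d$,*
$$\bar\rho_{Y,W\mid S}-\bar\rho_{Y,W\mid S,X}\le4\sum_{j=1}^d\min\{\bar\rho_{Y,X_j\mid S},\ \bar\rho_{W,X_j\mid S}\}.$$

**Comment 3.4 (Total Covariance).** Let $S$ be empty. The law of total covariance gives $\rho=12\,\mathrm E[\operatorname{Cov}(\tilde U,\tilde V\mid X)]+\rho_B$, and $\rho_B\ge0$ by the inequality of Fortuin, Kasteleyn and Ginibre (1971). The first term is not $\rho_C$. In the two-class example it is $(1-\pi)^3$, while $\rho_C=1-\pi$. For scalar $X$, Theorems 3.1 and 3.2 supply the substitute
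$$\rho_C\le\rho\le\rho_C+4\rho_B .$$
Conditional independence shows that the constant cannot be less than one. We do not know its best value.

### 3.4. Necessity of Affiliation

An affiliated law satisfies $0\le\rho_C\le\rho$ conditional on every box. This property essentially characterizes affiliation.

**Theorem 3.3 (Converse).** *Let $X$ be scalar, and let $(Y,W,X)$ have density $e^{\lambda}$ on an open box, with $\lambda$ twice continuously differentiable. Suppose that $0\le\rho_C\le\rho$ conditional on every compact sub-box of positive volume. Then $\lambda_{yw}\ge0$ and $\lambda_{yx}\lambda_{wx}\ge0$ everywhere. If $\lambda_{yx}\lambda_{wx}$ has no zeros, then $(Y,W,X)$ or $(Y,W,-X)$ is affiliated.*

## 4. Omitted Covariates and Inference

### 4.1. Omitted and Mismeasured Covariates

Let $X$ be arbitrary observed covariates, and let $A$ be unobserved, for example a family endowment. The slope that controls for both is $\rho_L=\bar\rho_{Y,W\mid X,A}$.

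**Corollary 4.1 (Omitted Variable Bias).** *Suppose that $(Y,W,A)$ is affiliated given $X$.*

*(1) We have $0\le\rho_L\le\rho_C$.*

*(2) If $A$ is scalar, then $\rho_L\ge\rho_C-4R_YR_W$, where $R_Y^2=12\operatorname{Var}(\mathrm E[U\mid X,A])$ and $R_W^2=12\operatorname{Var}(\mathrm E[V\mid X,A])$.*

*(3) Let $A^*$ be a proxy that is independent of $(Y,W)$ given $(X,A)$, with $(Y,W,A,A^*)$ affiliated given $X$. Then $\rho_L\le\bar\rho_{Y,W\mid X,A^*}\le\rho_C$.*

Part (1) is (3.3). Part (2) follows from Theorem 3.2 and the Cauchy–Schwarz inequality. Part (3) follows by adding first $A^*$ and then $A$. For continuous outcomes, $R_Y^2$ and $R_W^2$ are the shares of the variances of the conditional ranks that $A$ explains. Parts (2) and (3) are rank counterparts of results for means by Cinelli and Hazlett (2020) and Ogburn and VanderWeele (2013).

### 4.2. Finite-Sample Inference

Let $(Y,W,X)$ be affiliated. Partition $\mathbb R^d$ into $K$ fixed boxes, and let $S$ label the box containing $X$. Theorems 3.1 and 3.2 give
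$$\bar\rho_{Y,W\mid S}-4\sum_{j=1}^d\bar\rho_{Y,X_j\mid S}\ \le\ \rho_C\ \le\ \bar\rho_{Y,W\mid S}. \tag{4.1}$$
The bias from binning is usually bounded by assuming smoothness (e.g., Kim et al., 2022). In (4.1) it has a known sign and a bound that can be estimated from a random sample of size $n$.

**Algorithm 1 (Confidence Interval for $\rho_C$).**

1. Let $n_s$ be the number of observations in box $s$. Let $n_*$ be the total number of observations in boxes with $n_s\le2$.
2. For $B\in\{W,X_1,\dots,X_d\}$, compute
$$\hat\rho_B^{\,Y}=\frac1n\sum_{s:\,n_s\ge3}\frac{3}{(n_s-1)(n_s-2)}\sum_{i,k,l}\operatorname{sgn}(Y_i-Y_k)\operatorname{sgn}(B_i-B_l),$$
where the inner sum is over ordered triples of distinct observations in box $s$.
3. With $\delta=n_*/n+\sqrt{12\log\{(2d+2)/\alpha\}/n}$, report
$$\mathrm{CI}=\Big[\hat\rho^{\,Y}_W-4\sum_{j=1}^d\hat\rho^{\,Y}_{X_j}-(4d+1)\delta,\ \ \hat\rho^{\,Y}_W+\delta\Big].$$

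**Theorem 4.1 (Coverage and Length).** *Let $(Y,W,X)$ be affiliated.*

*(1) For every $n$ and every partition, $\mathrm P(\rho_C\in\mathrm{CI})\ge1-\alpha$.*

*(2) Suppose that $Y$ is continuously distributed given $X$, that the partitions are nested and generate the Borel sets, and that $K/n\to0$. Then the length of $\mathrm{CI}$ tends to zero in probability.*

*(3) Suppose that $X\in[0,1]$ and that $F_{Y\mid X}(y\mid x)$ is Lipschitz in $x$, uniformly in $y$. With $K=\lceil\sqrt n\rceil$ equal intervals, the length is $O_{\mathrm P}(n^{-1/2})$.*

**Comment 4.1.** Some restriction is unavoidable. Shah and Peters (2020, Theorem 2) show that a test of conditional independence with level $\alpha$ over all absolutely continuous null laws has power at most $\alpha$ against every absolutely continuous alternative. An interval for $\rho_C$ that is valid for all such laws must therefore always contain zero with probability at least $1-\alpha$. The constants in Algorithm 1 are conservative, so it is suited to large administrative samples.

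## 5. Conclusion

Under affiliation, the CRRR slope is a share of overall persistence, and it decreases as covariates are added. The remainder is controlled by between-group rank covariances. RRR with fixed effects lacks this monotonicity, which gives a further reason to use conditional ranks. We leave open the best constant in Theorem 3.2, and whether $\mathrm E\varphi(\tilde U-\tilde V)\le\mathrm E\varphi(U-V)$ for all convex $\varphi$ when the outcomes are conditionally continuous. Theorem 3.1 settles the quadratic case.

## Appendix A. Proofs of Section 3

Throughout, "increasing" means nondecreasing in each argument.

### A.1. Reduction to Regular Laws

Let $[z]_k$ be $2^{-k}\lfloor2^kz\rfloor$ truncated to $[-k,k]$, applied by coordinates.

**Lemma A.1 (Conditioning).** *If $(Z,S)$ is affiliated, then the law of $Z$ given $S$ is affiliated almost surely.*

**Proof.** Fix a discretization of $Z$. Its mass function given $[S]_k$ is MTP$_2$. By martingale convergence, it tends almost surely to the mass function given $S$. Hence, almost surely, all discretizations with rational cut points are conditionally MTP$_2$. The mass function of any other discretization is a limit of these. ∎

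Call the law of $(Y,W,X)$ *regular* if three conditions hold: $X$ takes finitely many values; the conditional densities $p_x(y,w)$ are supported on a common compact square, where they are continuous and strictly positive; and $\mathrm P(X=x)p_x(y,w)$ is MTP$_2$.

**Lemma A.2 (Approximation).** *It suffices to prove Theorem 3.1 and Theorem 3.2(1) for regular laws with $S$ empty.*

**Proof.** We remove $S$ by arguing under each conditional law. For $\rho_B$, this uses $\mathrm E[U_S\mid S]=\mathrm E[V_S\mid S]=1/2$. With $S$ empty,
$$\rho_B=3\,\mathrm E\big\{\mathrm E[\operatorname{sgn}(Y-Y')\mid X]\ \mathrm E[\operatorname{sgn}(W-W')\mid X]\big\},$$
so every coefficient involved is built from expectations of signs.

Start from $([Y]_l,[W]_l,[X]_k)$. Add independent $N(0,t^2)$ errors to the first two coordinates, and condition on their lying in $[-l-1,l+1]^2$. The Gaussian kernel is TP$_2$, so the resulting law is regular. We take three limits in turn.

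As $t\to0$, the conditioning event has probability tending to one and the errors only break ties. All coefficients therefore converge to those of the discrete vector.

As $k\to\infty$, the mass function of $([Y]_l,[W]_l)$ given $[X]_k$ converges almost surely to that given $X$. The conditional coefficients are polynomials in this mass function. The coefficients $\rho_{Y,X}$ and $\rho_{W,X}$ converge because $\operatorname{sgn}([z]_k-[z']_k)\to\operatorname{sgn}(z-z')$.

Finally, let $l\to\infty$ and use the same convergence of signs under each conditional law. Bounded convergence preserves the inequalities at each stage. ∎

### A.2. A Second-Order Inequality

Let $\mu$ be a measure on the plane with a density and total mass $m$. For points $(y,w)$, $(y',w')$ and $(y'',w'')$, define
$$T(\mu)=\mu^{\otimes3}\{y<y',\ w''<w\},\qquad N(\mu)=T(\mu)-\frac{m^3}6,\qquad D(\mu)=\mu^{\otimes2}\{y<y',\ w'<w\}.$$
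Under $\mu/m$ we have $T=m^3\,\mathrm E[(1-\tilde U)\tilde V]$. Hence, with $\rho$ and $\tau$ the coefficients of $\mu/m$,
$$N=m^3(1-\rho)/12,\qquad D=m^2(1-\tau)/4. \tag{A.1}$$
We identify measures with their densities, and write $[\epsilon^2]$ for the coefficient of $\epsilon^2$ in a polynomial.

**Proposition A.1.** *On a compact rectangle, let $p$ be continuous, strictly positive and TP$_2$, and let $h$ be continuous and increasing. Then*
$$[\epsilon^2]\,N\big((1+\epsilon h)p\big)\ge0\qquad\text{and}\qquad[\epsilon^2]\,D\big((1+\epsilon h)p\big)\ge0 .$$

No restriction is placed on the sign or the mean of $h$. We use four elementary facts.

- **(F1)** Under a TP$_2$ density, the conditional mean of an increasing function of $(Y,W)$ given either coordinate is increasing.
- **(F2)** Two increasing functions of a scalar random variable have nonnegative covariance.
- **(F3)** A continuous increasing function $q\ge0$ on $[t_0,t_1]$ is a mixture of the indicators $1(\,\cdot\ge c)$, with a nonnegative mixing measure of mass $q(t_1)$.
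- **(F4)** For such $q$, if $u\ge0$ is continuously differentiable and $u(t_1)=0$, then $-\int q\,u'\ge0$. This follows from (F3).

Fix a subrectangle $R=[y_0,y_1]\times[w_0,w_1]$ and put
$$\mu=(1+\epsilon h)p1_R,\qquad P(R)=\int_Rp,\qquad \sigma(R)=\int_Rhp,\qquad\Psi(R)=[\epsilon^2]N(\mu).$$
Let $f(y)$ and $g(w)$ be the marginals of $p1_R$. With conditional expectations taken under $p1_R/P(R)$, define
$$a(y)=\mathrm E[h\mid Y=y],\qquad b(w)=\mathrm E[h\mid W=w],$$
$$e_y(t)=\mathrm P(W>t\mid Y=y),\qquad H_y(t)=\mathrm E[h1(W>t)\mid Y=y],$$
$$s(y)=\int_y^{y_1}f,\qquad\phi(y)=\int_y^{y_1}af.$$
By (F1), $a$, $b$ and $y\mapsto e_y(t)$ are increasing. Finally, let
$$L(t)=\mu^{\otimes2}\{y<y',\ w>t\}=\int(s+\epsilon\phi)\{e_y(t)+\epsilon H_y(t)\}f\,dy.$$
Its coefficients of $\epsilon$ and $\epsilon^2$ are
$$L_1(t)=\int\{sH_y(t)+\phi\,e_y(t)\}f\,dy,\qquad L_2(t)=\int\phi\,H_y(t)f\,dy. \tag{A.2}$$
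These two functions determine how $\Psi$ changes when the right edge of $R$ moves.

**Lemma A.3 (Nonnegative Mass).** *If $\sigma(R)\ge0$, then $L_1\ge0$ and $L_2\ge0$.*

**Proof.** Since $a$ is increasing and $\phi(y_0)=\sigma(R)\ge0$, we have $\phi\ge0$. By (F2), $H_y\ge a\,e_y$. Therefore
$$L_1(t)\ge-\int e_y(t)\,(s\phi)'\,dy,\qquad L_2(t)\ge-\int e_y(t)\,(\phi^2/2)'\,dy.$$
Both right-hand sides are nonnegative by (F4). ∎

**Lemma A.4 (Nonpositive Mass).** *Suppose that $\sigma(R)\le0$. Let $r>0$ and $k\ge0$ be continuous functions on $[w_0,w_1]$, with $k$ increasing. Suppose that, for every $y\in[y_0,y_1]$, the ratio $r/p(y,\cdot)$ is increasing and $k\ge h(y,\cdot)$. Then*
$$\int r\,(kL_1+L_2)\,dw\ \ge\ \tfrac12P(R)\,\sigma(R)\int rk\,dw.$$

**Proof.** *Step 1 (Reduction to a fixed $y$).* Let $y_*$ be the smallest zero of $\phi$. The rectangle $[y_*,y_1]\times[w_0,w_1]$ has $\sigma$-mass zero. By Lemma A.3 on that rectangle, the parts of the integrals (A.2) over $y>y_*$ are nonnegative. For the remaining parts it suffices to show, for each $y<y_*$, that
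$$\int r\,\{k(sH_y+\phi e_y)+\phi H_y\}\,dw\ \ge\ \tfrac12(as+\phi)\int rk\,dw. \tag{A.3}$$
Indeed, $\int_{y_0}^{y_*}(as+\phi)f\,dy=s(y_0)\phi(y_0)=P(R)\sigma(R)$.

*Step 2 (Normalization).* For $y<y_*$ we have $as\le\phi<0$, so $\phi=\theta as$ for some $\theta\in(0,1]$. Change variables to $v=1-e_y(w)\in[0,1]$. Then $r\,dw=\tilde r(v)\,dv$ with $\tilde r$ positive and increasing.

Divide $h(y,\cdot)$ and $k$ by $|a|$, and regard them as functions $h,k$ of $v$. Both are increasing, $\int_0^1h=-1$, and $k\ge\max(h,0)$. Put $H(v)=\int_v^1h$. After division by $a^2s$, inequality (A.3) reads
$$(1-\theta)\int_0^1\tilde r\,k\,(H+\tfrac12)\,dv+\theta\int_0^1\tilde r\,\{k(H+v)-H\}\,dv\ge0.$$
Since $H(v)\ge-(1-v)$, the first integral is at least $\int\tilde rk\,(v-\frac12)\,dv$. This is nonnegative by (F2).

*Step 3 (The second integral).* By (F3) we may take $\tilde r=1(v\ge c)$. Put $\Gamma(v)=\int_c^v(k-1)$ for $v\ge c$, and $\Gamma(v)=0$ for $v<c$. By Fubini's theorem the integral equals
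$$\int_c^1(h\Gamma+kv)\,dv.$$
On $[c,1]$ the function $\Gamma$ is convex and starts at zero, so its positive part $\Gamma_+$ is increasing on $[0,1]$. Thus $\int h\Gamma_+\ge-\int\Gamma_+$ by (F2). The negative part satisfies $h\Gamma_-\le k\Gamma_-$. The integral is therefore at least
$$\int_c^1(kv-\Gamma_+-k\Gamma_-)\,dv.$$
We have $\Gamma_+\le kv$ and $\Gamma_-\le v$, and at most one of $\Gamma_+,\Gamma_-$ is nonzero at each point. So the integrand is nonnegative. ∎

**Lemma A.5 (Horizontal Cut).** *Suppose that $\sigma(R)\ge0$. Cut $R$ at height $c\in[w_0,w_1)$ into a lower part $R^-$ and an upper part $R^+$. If $h\le0$ on $R^-$, then*
$$\int_c^{w_1}g\,(bL_1+L_2)\,dw\ge\Psi(R^+).$$

**Proof.** Note that $\sigma(R^+)\ge\sigma(R)\ge0$. The left-hand side is the coefficient of $\epsilon^2$ in
$$\int_c^{w_1}(1+\epsilon b)\,gL\,dw=\mu^{\otimes3}\{y<y',\ c<w''<w\}.$$
The first and third points lie in $R^+$. We split according to the position of the second point, and write $\mu_+=\mu1_{R^+}$.

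If the second point lies in $R^+$, the contribution is $T(\mu_+)$. Its coefficient of $\epsilon^2$ is
$$\Psi(R^+)+\tfrac12P(R^+)\sigma(R^+)^2. \tag{A.4}$$
This proves the lemma when $c=w_0$.

If $c>w_0$ and the second point lies in $R^-$, the contribution is $\int M(t)\,r(t)\{1-\epsilon k(t)\}\,dt$, where
$$M(t)=\mu_+^{\otimes2}\{y<t,\ w''<w\},\qquad r(t)=\int_{w_0}^cp(t,w)\,dw,\qquad k(t)=-\frac1{r(t)}\int_{w_0}^c(hp)(t,w)\,dw.$$
Here $k\ge0$, and $k$ is decreasing by (F1). For $w\ge c$ we have $k(t)\ge-h(t,w)$, and $r(t)/p(t,w)$ is decreasing in $t$ because $p$ is TP$_2$.

Now reflect $R^+$ by $(y,w)\mapsto(-w,-y)$, and replace $(h,\epsilon)$ by $(-h,-\epsilon)$. The new density is TP$_2$, the new $h$ is increasing, and the new $\sigma$-mass is $-\sigma(R^+)\le0$. The function $M(t)$ becomes $L(-t)$ for the new rectangle, and the reflected $r,k$ satisfy the hypotheses of Lemma A.4. Since $\int rk=-\sigma(R^-)$, that lemma bounds the coefficient of $\epsilon^2$ in the second contribution below by
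$$\tfrac12P(R^+)\sigma(R^+)\sigma(R^-).$$
Adding (A.4) gives $\Psi(R^+)+\frac12P(R^+)\sigma(R^+)\sigma(R)\ge\Psi(R^+)$. ∎

**Proof of Proposition A.1.** *Step 1 (The worst rectangle).* Choose $\ell_0>0$ such that $p(y,w)\le2p(y',w)$ whenever $|y-y'|\le\ell_0$. For a subrectangle of width $\ell=y_1-y_0$, put
$$\Phi(R)=\ell^{-2}e^{-2\ell/\ell_0}\,\Psi(R).$$
Since $|\Psi(R)|$ is at most a constant times the cube of the area, $\Phi$ extends continuously by zero to degenerate rectangles.

Suppose that $\Psi$ is negative somewhere. Then $\Phi$ attains a negative minimum at a nondegenerate rectangle $R$. Reflecting both coordinates and changing the sign of $h$ preserves the hypotheses. By (A.1) it also preserves $\Psi$, and it reverses the sign of $\sigma$. We may therefore assume that $\sigma(R)\ge0$.

*Step 2 (Moving the right edge).* Let $\partial$ be the left derivative with respect to $y_1$. Put $r(w)=p(y_1,w)$ and $k(w)=h(y_1,w)$. To first order, exactly one of the three points defining $T(\mu)$ lies on the moving edge. The first point contributes nothing, because $y<y'$. The second contributes $(m^2/2)\,\partial m=\partial(m^3/6)$. The third contributes $\int r(1+\epsilon k)L\,dw$. Hence
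$$\partial\Psi(R)=\int q\,g\,(kL_1+L_2)\,dw,\qquad q=r/g. \tag{A.5}$$
The function $q$ is increasing because $p$ is TP$_2$. By the choice of $\ell_0$,
$$q(w_1)\le2/\min(\ell,\ell_0)<2/\ell+2/\ell_0.$$

*Step 3 (Contradiction).* For $c\in[w_0,w_1)$, let $I(c)=\int_c^{w_1}g\,(kL_1+L_2)\,dw$. If $k(c)\ge0$, Lemma A.3 gives $I(c)\ge0>\Psi(R)$. If $k(c)<0$, then $h<0$ on the part of $R$ below height $c$. Since $k\ge b$ and $L_1\ge0$, Lemma A.5 gives $I(c)\ge\Psi(R^+)$. The rectangle $R^+$ has the same width as $R$, so minimality gives $\Psi(R^+)\ge\Psi(R)$.

Thus $I(c)\ge\Psi(R)$ in both cases. By (A.5), (F3) and $\Psi(R)<0$,
$$\partial\Psi(R)\ge q(w_1)\Psi(R)>(2/\ell+2/\ell_0)\Psi(R).$$
This says that $\partial\Phi(R)>0$. Moving the right edge slightly to the left lowers $\Phi$, a contradiction. Hence $\Psi\ge0$ on every rectangle.

*Step 4 (Kendall's tau).* Let $\Psi_D(R)=[\epsilon^2]D(\mu)$, and suppose that $e^{-\ell}\Psi_D$ has a negative minimum at $R$. As before, assume that $\sigma(R)\ge0$. Then $\psi(w)=\int_w^{w_1}bg$ is nonnegative. By $k\ge b$ and (F4),
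$$\partial\Psi_D(R)=\int rk\psi\,dw\ge-\int q\,(\psi^2/2)'\,dw\ge0.$$
So $\partial(e^{-\ell}\Psi_D)>0$ at $R$, again a contradiction. ∎

### A.3. Proof of Theorem 3.1

By Lemma A.2, take a regular law with $S$ empty.

*Step 1 (Two groups).* If $X$ is not constant, split its support by an event $\{X_j>c\}$. Let $p^1$ and $p^0$ be the unnormalized densities of $(Y,W)$ on this event and its complement. The function $(y,w,i)\mapsto p^i(y,w)$ is MTP$_2$. Hence, for $t\in[0,1]$, the density $p=(1-t)p^0+tp^1$ is TP$_2$. Also $h=(p^1-p^0)/p$ is increasing, being an increasing function of $p^1/p^0$.

Write $N((1+\epsilon h)p)=\sum_iN_i\epsilon^i$. Here $N_0>0$ by (A.1), since $p$ is positive. Apply Proposition A.1 to $h-\kappa$ for a constant $\kappa$. As $N$ is homogeneous of degree three, this gives
$$N_2-2\kappa N_1+3\kappa^2N_0\ge0\quad\text{for all }\kappa.$$
Thus $N_1^2\le3N_0N_2$. The second derivative of $t\mapsto N((1-t)p^0+tp^1)^{1/3}$ equals $\frac29N_0^{-5/3}(3N_0N_2-N_1^2)$, so this function is convex. Evaluating it at $t=1/2$ and using homogeneity,
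$$N(p^0+p^1)^{1/3}\le N(p^0)^{1/3}+N(p^1)^{1/3}.$$
In the same way, $D_2-\kappa D_1+\kappa^2D_0\ge0$ gives $D_1^2\le4D_0D_2$, and hence the corresponding inequality for $D^{1/2}$.

*Step 2 (Iteration).* Both conditional laws are again regular, so we may keep splitting until $X$ is constant. With $\pi_x=\mathrm P(X=x)$, this yields
$$N\Big(\sum_x\pi_xp_x\Big)^{1/3}\le\sum_x\pi_xN(p_x)^{1/3},$$
and likewise for $D^{1/2}$. By (A.1), these are (3.1) and (3.2).

Cubing (3.1) and applying Jensen's inequality gives the upper bound in (3.3). The lower bound holds because each $p_x$ is TP$_2$, so its Spearman correlation is nonnegative by (F1) and (F2). ∎

### A.4. Proof of Theorem 3.2

For part (1), take a regular law with scalar $X$ and $S$ empty. Let $P_x$ be the conditional law of $(Y,W)$, with marginal distribution functions $F_x$ and $G_x$. Let $G=\sum_x\pi_xG_x$. Define
$$u_x=\mathrm E[\tilde U\mid X=x],\quad v_x=\mathrm E[\tilde V\mid X=x],\quad\alpha_{xx'}=\int F_{x'}\,dF_x-\tfrac12,\quad\beta_{xx'}=\int G_{x'}\,dG_x-\tfrac12.$$
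The arrays $\alpha$ and $\beta$ are antisymmetric, and $\sum_{x'}\pi_{x'}\alpha_{xx'}=u_x-\frac12$.

*Step 1 (A pair of groups).* Fix $x>x'$ and drop the subscripts on $\alpha,\beta$. Put
$$\Delta=P_x-P_{x'},\qquad P^\circ=(P_x+P_{x'})/2,\qquad\phi=F_{x'}-F_x,\qquad\psi=G_{x'}-G_x.$$
Let $F^\circ$ be the distribution function of $Y$ under $P^\circ$. As above, $P^\circ$ has a TP$_2$ density and $\Delta=hP^\circ$ with $h$ increasing. With $a=\mathrm E^\circ[h\mid Y]$ we have $\phi(y)=\int_y^\infty a\,dF^\circ$. So $\phi$ is a nonnegative concave function of the uniform variable $F^\circ(Y)$. Its mean is
$$\int\phi\,dF^\circ=\int F^\circ\,d\Delta=\alpha.$$
By concavity, its maximum $M$ is at most $2\alpha$.

Let $\gamma(w)\ge0$ be continuous and increasing. By (F2), and then by (F1) and (F4),
$$\int(M-\phi)\gamma\,d\Delta\ge\int(M-\phi)\,\mathrm E^\circ[\gamma\mid y]\,a\,dF^\circ=-\int\mathrm E^\circ[\gamma\mid y]\,(M\phi-\phi^2/2)'\,dy\ge0.$$
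Since $\int\gamma\,d\Delta\ge0$, it follows that
$$\int\phi\gamma\,d\Delta\le2\alpha\int\gamma\,d\Delta. \tag{A.6}$$
The same statement holds with the coordinates exchanged.

We also need a version of the classical Frank–Pick inequality for concave functions:
$$\int\phi\psi\,dP^\circ\ge\tfrac23\alpha\beta. \tag{A.7}$$
Let $\phi^\downarrow$ and $\psi^\uparrow$ be the decreasing and increasing rearrangements on $[0,1]$ of $\phi(Y)$ and $\psi(W)$ under $P^\circ$. Both are concave. The function $\phi^\downarrow(t)-2\alpha(1-t)$ is concave, integrates to zero and is nonnegative at $t=1$. It therefore changes sign at most once, from negative to positive. Similarly, $\psi^\uparrow(t)-2\beta t$ changes sign at most once, from positive to negative. The rearrangement inequality now gives (A.7):
$$\int\phi\psi\,dP^\circ\ge\int_0^1\phi^\downarrow\psi^\uparrow\,dt\ge2\alpha\int_0^1(1-t)\psi^\uparrow\,dt\ge4\alpha\beta\int_0^1t(1-t)\,dt.$$

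*Step 2 (Summing over pairs).* Write
$$(\rho-\rho_C)/12=\mathrm E[(\tilde U-U)\tilde V]+\mathrm E[U(\tilde V-V)].$$
By (A.6), the first term satisfies
$$\mathrm E[(\tilde U-U)\tilde V]=\sum_{x>x'}\pi_x\pi_{x'}\int\phi G\,d\Delta\le2\sum_{x>x'}\pi_x\pi_{x'}\alpha_{xx'}(v_x-v_{x'})=2\operatorname{Cov}(u_X,v_X)=\frac{\rho_B}6.$$
For the second term, use $F_x=F^\circ-\phi/2$ and $F_{x'}=F^\circ+\phi/2$. Then (A.6), with the coordinates exchanged, and (A.7) give
$$\mathrm E[U(\tilde V-V)]=\sum_{x>x'}\pi_x\pi_{x'}\Big(\int\psi F^\circ\,d\Delta-\int\phi\psi\,dP^\circ\Big)\le\frac43\sum_{x>x'}\pi_x\pi_{x'}\alpha_{xx'}\beta_{xx'}=\frac{\tau_B}6.$$
Here $\tau_B=8\sum_{x>x'}\pi_x\pi_{x'}\alpha_{xx'}\beta_{xx'}$ is Kendall's tau of the distribution $\sum_x\pi_xF_x(y)G_x(w)$.

This distribution has a TP$_2$ density and Spearman correlation $\rho_B$. Capéraà and Genest (1993) proved that Kendall's tau is at most the Spearman correlation for continuous pairs that are left-tail decreasing and right-tail increasing. A TP$_2$ density implies both properties. Therefore
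$$\rho-\rho_C\le2\rho_B+2\tau_B\le4\rho_B.$$

*Step 3 (Bounding $\rho_B$).* Let $\tilde X$ be the rank of $X$, with ties broken by an independent uniform variable. Both $\tilde X$ and $\tilde V$ are uniform, and $u_X$ is an increasing function of $\tilde X$. By the rearrangement inequality,
$$\rho_B=12\operatorname{Cov}(u_X,\tilde V)\le12\operatorname{Cov}(u_X,\tilde X)=\rho_{Y,X}.$$
Symmetrically, $\rho_B\le\rho_{W,X}$. This proves part (1).

*Step 4 (Several covariates).* Return to a general law, and let $S_j=(S,X_1,\dots,X_{j-1})$. By Lemma A.1 and part (1),
$$\bar\rho_{Y,W\mid S_j}-\bar\rho_{Y,W\mid S_{j+1}}\le4\min\{\bar\rho_{Y,X_j\mid S_j},\ \bar\rho_{W,X_j\mid S_j}\}.$$
Theorem 3.1, applied to the pairs $(Y,X_j)$ and $(W,X_j)$, shows that replacing $S_j$ by $S$ can only increase the right-hand side. Summing over $j$ proves part (2). ∎

### A.5. Proof of Theorem 3.3

*Step 1 (Shrinking the range of $X$).* Fix a point $(y,w,x)$ and a small square $R$ of side $t$ centered at $(y,w)$. Let $p_x$ be the conditional density of $(Y,W)$ on $R$ given $X=x$. Put $h=\partial_x\log p_x$, and write $N_2(p,h)=[\epsilon^2]N((1+\epsilon h)p)$.

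Condition on $R\times[x-\eta,x+\eta]$ and let $\eta\to0$. The inequality $\rho_C\ge0$ shows that $p_x$ has nonnegative Spearman correlation. With $\bar p=\mathrm E[p_X]$, we have $p_X-\bar p=(X-\mathrm EX)hp_x+o(\eta)$ uniformly. Expand the cubic $N$ around $\bar p$. The linear term has mean zero, so
$$\rho-\rho_C=12\{\mathrm EN(p_X)-N(\bar p)\}=4\eta^2N_2(p_x,h)+o(\eta^2).$$
Hence $N_2(p_x,h)\ge0$.

*Step 2 (Shrinking the square).* Rescale $R$ to $[-\frac12,\frac12]^2$, with coordinates $(u,v)$. At a product law, the Spearman correlation vanishes and has influence function $12(\tilde U-\frac12)(\tilde V-\frac12)$. Consequently, if a product density $p^\circ$ tends to one and $\gamma$ tends to zero, both uniformly, then the density proportional to $p^\circ e^\gamma$ has Spearman correlation
$$12\int uv\,\gamma\,du\,dv+o(\|\gamma\|_\infty). \tag{A.8}$$
As $t\to0$, the rescaled $p_x$ has this form with $\gamma=t^2\lambda_{yw}uv+o(t^2)$. Thus $\lambda_{yw}\ge0$.

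Moreover, $h/t$ converges uniformly to $h_0=\lambda_{yx}u+\lambda_{wx}v$, so $N_2(1,h_0)\ge0$. We can write
$$1+\epsilon h_0=(1+\epsilon\lambda_{yx}u)(1+\epsilon\lambda_{wx}v)e^{\gamma},\qquad\gamma=-\epsilon^2\lambda_{yx}\lambda_{wx}uv+O(\epsilon^3).$$
By (A.1) and (A.8), $N_2(1,h_0)=\lambda_{yx}\lambda_{wx}/144$. Thus $\lambda_{yx}\lambda_{wx}\ge0$.

If this product has no zeros, its two factors have a common constant sign on the box. After reversing $X$ if necessary, all mixed partial derivatives of $\lambda$ are nonnegative, so $e^\lambda$ is MTP$_2$. ∎

## Appendix B. Proof of Theorem 4.1

*Step 1 (Coverage).* The contribution of box $s$ to $\hat\rho^{\,Y}_B$ is $n_s/n$ times a U-statistic of order three. Given the box labels, these U-statistics are independent and unbiased for $\rho_{Y,B\mid S=s}$.

Without ties, the symmetrized kernel is the sign of the difference in $B$ between the observations with the largest and the smallest $Y$. With ties, it is an average of such signs. It therefore lies in $[-1,1]$. By Hoeffding (1963, Section 5), the centered U-statistic has moment generating function at most $\exp\{t^2/(2\lfloor n_s/3\rfloor)\}$. Since $\lfloor n_s/3\rfloor\ge n_s/5$ for $n_s\ge3$, the weighted sum of the centered U-statistics is conditionally sub-Gaussian with variance factor $5/n$.

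The average of $\rho_{Y,B\mid S}$ over the $n$ observed labels is sub-Gaussian about $\bar\rho_{Y,B\mid S}$ with variance factor $1/n$. The two factors add, by iterated expectations. Omitting the boxes with $n_s\le2$ changes this average by at most $n_*/n$. Hence
$$\mathrm P\big(|\hat\rho^{\,Y}_B-\bar\rho_{Y,B\mid S}|>n_*/n+t\big)\le2e^{-nt^2/12}.$$
A union bound over the $d+1$ choices of $B$, together with (4.1), proves part (1).

*Step 2 (Length).* Since $n_*\le2K$, the length of the interval is
$$4\sum_j\bar\rho_{Y,X_j\mid S}+O_{\mathrm P}(K/n+n^{-1/2}).$$
Let $\zeta=\sup_y|F_{Y\mid X}(y\mid X)-F_{Y\mid S}(y\mid S)|$. If $Y'$ is drawn independently from the same box, then $|\mathrm E[\operatorname{sgn}(Y-Y')\mid X]|\le2\zeta$. The definition of the Spearman coefficient then gives $\bar\rho_{Y,X_j\mid S}\le6\,\mathrm E\zeta$.

Under the conditions of part (2), martingale convergence gives $F_{Y\mid S}(y\mid S)\to F_{Y\mid X}(y\mid X)$ almost surely at every rational $y$. The limit is a continuous distribution function, so the convergence is uniform in $y$. Thus $\mathrm E\zeta\to0$ by bounded convergence.

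Under the conditions of part (3), $\zeta=O(1/K)$, and both $1/K$ and $K/n$ are of order $n^{-1/2}$. ∎
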